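# A Full SVD per Round: Tight Separation-Oracle Tradeoffs for Constrained Online Convex Optimization on the Spectral-Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral-norm ball of $n\times n$ matrices is the standard argument for using a Separation Oracle (SO) in online learning: a projection needs up to $n$ singular pairs, while an SO call needs one. With $N$ calls on this ball, the BAGEL algorithm of Lu et al. has regret and cumulative constraint violation (CCV) $\widetilde O(nT/\sqrt N)$. Its guarantee therefore reaches the optimal regret only at about $n$ calls per round. We prove matching lower bounds. For $n\le N\le c\min\{nT,n^2\}$ and $T\le 2^n$, every randomized first-order learner that knows the ball only up to an isometry has worst-case regret and CCV $\Omega(nT/\sqrt N)$. On the known ball, the same holds for methods that build actions from gradients and rank-one matrices. If such a method is deterministic and stores at most $cn^2$ matrices, optimal regret requires $\Omega(n)$ calls per round however long the horizon. We also show that BAGEL's geometry factor can be replaced by the rank of the gradients, and that this is tight for deterministic low-memory methods.

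## 1 Introduction

Projection-free online learning replaces one expensive operation on the action set by cheaper ones. This saves work only if the cheaper operation is not needed too often. We count how often it is needed on the set most commonly used to motivate separation oracles.

**Problem Setup and Metrics.** We study adversarial Constrained Online Convex Optimization (COCO) over
$$\mathcal K=\{X\in\mathbb R^{n\times n}:\|X\|_{\rm op}\le1\}.$$
In round $t\in[T]$ the learner plays $X_t\in\mathcal K$. It then receives the value and a subgradient at $X_t$ of a convex cost $f_t$ and of a convex constraint $g_t$. Both are $1$-Lipschitz in Frobenius norm. With $\mathcal K^\star=\{X\in\mathcal K:g_t(X)\le0\ \forall t\}$, the metrics are
$$\mathtt{Regret}(T)=\sum_{t=1}^Tf_t(X_t)-\min_{X\in\mathcal K^\star}\sum_{t=1}^Tf_t(X),\qquad \mathtt{CCV}(T)=\sum_{t=1}^T(g_t(X_t))^+.$$
Online Convex Optimization (OCO) is the case $g_t\equiv0$. With free projections, its minimax regret on $\mathcal K$ is $\Theta(\sqrt{nT})$.

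**Access Oracles.** The SO of $\mathcal K$ either confirms membership or returns $uv^\top$ for a leading singular pair $(u,v)$ of the query. Projection and the Linear Optimization Oracle (LOO) use a full SVD. Garber and Kretzu (2022) drew this contrast. Lu et al. (2025) give this ball, with its uses in robust control and generative models, as their example of a geometry that favors an SO.

**Research Landscape.** For a set of diameter $D$ and inner radius $r$, Lu et al. show that BAGEL has regret $O(DT^{1-\beta})$ and CCV $O(DT^{1-\beta}\log T)$ with $\widetilde O((D/r)^2T^{2\beta})$ SO calls. On $\mathcal K$ we have $(D/r)^2=4n$, which cancels the factor $n$ saved in each call. Known oracle lower bounds do not settle whether this is necessary, because they use bodies designed to be hard. Hence we ask:

> *On the spectral-norm ball, can a learner make do with fewer singular pairs than projection would use?*

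For general gradients the answer is no, in the models and ranges stated below. Savings are possible when the gradients have low rank.

**Contributions.**

1. **A lower bound at every horizon.** Consider deterministic learners that form linear combinations of gradients and $N$ freely chosen rank-one matrices. If they store at most $cs^2$ matrices, linear costs of rank $s$ force regret $\Omega(T\sqrt{ns/N})$ (Theorem 1). For $s=n$, optimal regret takes $\Omega(n)$ calls per round.

2. **A lower bound for arbitrary randomized learners.** For $N\le cn^2$, regret and CCV are each $\Omega(nT/\sqrt N)$ against an oblivious adversary (Theorem 2). This holds in the access model of Lu et al., even if the action set is promised to be congruent to $\mathcal K$. Both the factor $(D/r)^2$ and the exponent $2\beta$ are thus necessary on BAGEL's motivating example.

3. **A matching algorithm.** If subgradients have nuclear norm at most $\sqrt s$, regret $O(T\sqrt{ns/N})$ is attainable, with CCV larger by a factor $\log N$ (Theorem 3). This replaces $(D/r)^2$ by $s$.

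As a secondary result, Appendix E treats strongly convex costs, where the optimal regret decays as $1/N$ up to a logarithm.

**Paper Outlook.** Section 2 reviews earlier work and Section 3 defines the learners. Section 4 gives the base construction for OCO, and Section 5 extends it to randomized learners and COCO. Section 6 presents the algorithm. Complete proofs are in the appendices.

## 2 Literature Review

**Separation-based algorithms.** Garber and Kretzu (2022) and Mhammedi (2022) obtain $\sqrt T$ regret from an SO, at the price of a factor depending on $D/r$. Mhammedi (2025) moves this factor to a lower-order term and pays for the dimension instead. Lu et al. (2025) combine infeasible projections with blocking and the Lyapunov surrogate of Sinha and Vaze (2024). Jiang et al. (2026) design adaptive methods specifically for $\mathcal K$, using a polar factorization in each round.

| Reference | Regret | CCV | Calls | Scope |
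|---|---|---|---|---|
| Garber and Kretzu (2022); Mhammedi (2022) | $O(n\sqrt T)$ | – | $\widetilde O(T)$ | OCO |
| Mhammedi (2025) | $\widetilde O(n^{3/2}\sqrt T+n^3)$ | – | $\widetilde O(T)$ | OCO |
| Lu et al. (2025) | $\widetilde O(nT/\sqrt N)$ | $\widetilde O(nT/\sqrt N)$ | $N$ | COCO |
| Theorem 1 | $\Omega(T\sqrt{ns/N})$ | – | $N\le csT$ | deterministic span learners, memory $cs^2$ |
| Theorem 2 | $\Omega(nT/\sqrt N)$ | $\Omega(nT/\sqrt N)$ | $N\le c\min\{nT,n^2\}$ | randomized oracle or span learners |
| Theorem 3 | $O(T\sqrt{ns/N})$ | $O(T\sqrt{ns/N}\log N)$ | $N\le sT$ | COCO |

*Table 1: Bounds specialized to the spectral-norm ball, for $N\ge4n$. Here $s$ bounds the rank of the subgradients, so $s=n$ is no restriction.*

**Oracle lower bounds.** Resisting oracles go back to Nemirovski and Yudin (1983), and sparsity and rank bounds for offline LOO methods appear in Jaggi (2013). Aggarwal (2026), M. Sinha (2026) and Weibel et al. (2026) prove that $T^{3/4}$ is the dimension-free regret with a constant number of LOO calls per round. They use purpose-built polytopes and allow no SO. Aggarwal's construction is the closest to ours: it also has phases with fresh random directions, a norm penalty and a common minimizer. His argument confines actions to the convex hull of known feasible points. A learner with an SO can instead certify points that it builds from gradients, so we must control a linear span. Lai et al. (2026) prove lower bounds in operator-norm geometry, but count subgradient queries rather than accesses to the set.

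**Techniques.** Our key lemma is a robust form of matrix rigidity (Valiant, 1977) modulo an arbitrary subspace. We prove it by counting sign patterns with the theorem of Warren (1968), in the manner of Alon et al. (1985). The device that hides future phases in Section 5 is inspired by the wall function of Bubeck et al. (2019). Passing from span methods to general algorithms by a random rotation is an established idea; see Chewi et al. (2023) and Weibel et al. (2026).

## 3 Preliminaries

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The set of matrices of rank at most $\rho$ is $\mathcal R_\rho$. A *sign matrix* is a symmetric matrix whose entries on and above the diagonal are independent uniform signs. Throughout, $c\in(0,1)$ is a sufficiently small absolute constant and $n_0\ge1/c$ a sufficiently large one.

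**Assumptions.** An instance specifies the functions and the subgradient returned at each point. It is *valid* if it satisfies the following.

**Assumption 1 (Functions).** All $f_t$ and $g_t$ are convex and $1$-Lipschitz on the action set, and returned subgradients have norm at most $1$.

**Assumption 2 (Common feasibility).** Some action satisfies all the constraints.

**Separation-oracle access.** An unrestricted learner that knows $\mathcal K$ needs no oracle. A lower bound must therefore limit either its knowledge or its operations. We treat both options.

An **oracle learner** is an arbitrary randomized algorithm whose action set is $U\mathcal K$, for an unknown linear isometry $U$ of $\mathbb R^{n\times n}$. On query $Y$, the oracle confirms $Y\in U\mathcal K$ or returns $U(uv^\top)$, where $(u,v)$ is a leading singular pair of $U^{-1}Y$ chosen by a fixed measurable rule. The isometry is part of the instance. Every first-order SO algorithm for general convex sets is an oracle learner.

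A **span learner** knows $\mathcal K$. It holds a subspace $\mathcal V$ of matrices, initially spanned by a starting point. In each round it does the following.

1. It makes any number of *calls*, each adding one rank-one matrix of its choice to $\mathcal V$.
2. It plays some $X_t\in\mathcal V$.
3. It adds the observed subgradients to $\mathcal V$.
4. It replaces $\mathcal V$ by any subspace of $\mathcal V$.

Its *memory* is the largest value of $\dim\mathcal V$ after step 4. Its choices may use randomness, the whole history and unlimited computation, so a call is at least as strong as an SO call. BAGEL, centered at $0$, is a deterministic span learner with constant memory.

Learners obey these rules and their budget of $N$ calls on every feedback sequence. On valid instances, their actions must lie in the action set almost surely.

## 4 Base Construction: OCO with Rank-One Updates

Let $k=\lfloor n/2\rfloor$ and
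$$E=\operatorname{diag}(I_k,0),\qquad Q=I-E,\qquad \Delta(X)=k-\langle E,X\rangle.$$
The matrices $E+QYQ$ with $\|Y\|_{\rm op}\le1$ lie in a flat face of $\mathcal K$, on which $\Delta=0$. The adversary holds the learner near this face and rewards movement along a sign matrix $H$. The useful step is $QHQ$, but the gradient supplies only $H$. A step along $H$ pushes a constant fraction of the singular values above $1$, and a low-rank correction cannot repair this.

Fix the constants $\alpha=2^{-35}$, $L=8/\sqrt\alpha$ and $\Lambda=L+2$.

**Lemma 1.** *Let $n\ge n_0$, let $\mathcal W\ni E$ be a fixed subspace of dimension at most $\alpha n^2$, and let $H$ be a sign matrix. With probability at least $1-e^{-\alpha n^2}$, all $Z\in\mathcal W$ and all $X\in\mathcal K\cap(\mathcal W+\mathbb RH+\mathcal R_{\alpha n})$ satisfy*
$$\frac1n\langle H,X-Z\rangle\le\frac1{32}\|X-Z\|+\frac L{\sqrt n}\Delta(X).$$

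The proof is in Appendix A. To impose this cost $m$ times, take independent sign matrices $H_1,\dots,H_m$ and a number $0<\gamma\le\frac18\sqrt{n/m}$. Define $Z_i=E+\frac\gamma n\sum_{j\le i}QH_jQ$ and
$$\bar h_i(X)=\Big(\frac\gamma8+\frac L{\sqrt n}\Delta(X)-\frac1n\langle H_i,X-Z_{i-1}\rangle+\frac1{32}\|X-Z_{i-1}\|\Big)^+.\tag{1}$$
With $A_i(X)=(X-Z_{i-1})/\|X-Z_{i-1}\|$ and $0/0=0$, we use the subgradient
$$\nabla\bar h_i(X)=\mathbf 1\{\bar h_i(X)>0\}\Big(-\frac L{\sqrt n}E-\frac1nH_i+\frac1{32}A_i(X)\Big).\tag{2}$$
It has norm at most $\Lambda$ and lies in $\operatorname{span}\{E,Z_{i-1},H_i,X\}$. Since $\|QH_iQ\|=n-k\in[n/2,n]$,
$$\Delta(Z_i)=0,\qquad\|Z_i-Z_{i-1}\|\le\gamma,\qquad\frac1n\langle H_i,Z_i-Z_{i-1}\rangle\ge\frac\gamma4.\tag{3}$$
Thus $\bar h_i(Z_i)=0$. In contrast, the inequality of Lemma 1 with $H=H_i$ and $Z=Z_{i-1}$ gives $\bar h_i(X)\ge\gamma/8$.

**Theorem 1.** *Let $n_0\le s\le n$ and $n\le N\le csT$ be integers. For every deterministic span learner with memory at most $cs^2$ and at most $N$ calls, there is a valid OCO instance with linear costs, whose gradients have rank at most $s$, on which*
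$$\mathtt{Regret}(T)\ge cT\sqrt{ns/N}.$$

*Proof Sketch.* For $s=n$, use $m\asymp N/n$ phases, and in phase $i$ present the linearization of $\bar h_i$ at $X_t$. Most phases contain at most $\alpha n$ calls, and in these the learner pays $\gamma/8$ per round. The sequence $(Z_i)$ is a martingale that stays in $\mathcal K$ with high probability, and its endpoint pays at most zero in expectation. For general $s$, repeat this on each $s\times s$ diagonal block. *(See Appendix B.)*

**Remark 1 (Dense operations and memory).** Every matrix is a sum of $n$ rank-one matrices. Theorem 1 therefore also covers methods that sometimes project exactly or multiply matrices, if each such operation is charged $n$ calls. For $s=n$ the memory limit has the best possible order, since $n^2$ calls buy a basis of the whole space.

## 5 Lower Bound for Adversarial COCO under Separation-Oracle Access

The adversary of Theorem 1 reacts to the current action, and its comparator is good only on average. To handle randomization and constraints, we need fixed functions with a common zero. Put $F_i=Z_m-Z_i$ and
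$$w_i(M)=\max\{\langle A,M\rangle:\|A\|\le1,\ \langle A,F_i\rangle\le\gamma\}.\tag{4}$$
Let $h_i$ be the function (1) with $\|X-Z_{i-1}\|$ replaced by $w_i(X-Z_{i-1})$. It is convex, nonnegative and $\Lambda$-Lipschitz.

If $\langle A_i(X),F_i\rangle\le\gamma$, then $A_i(X)$ attains the maximum in (4) for $M=X-Z_{i-1}$. In that case $h_i(X)=\bar h_i(X)$, and we return the subgradient (2). Otherwise we use (2) with $h_i$ in place of $\bar h_i$ and the least-norm maximizer in place of $A_i(X)$.

**Theorem 2.** *Let $n\ge n_0$, $T\le2^n$ and $n\le N\le cnT$. Consider a randomized learner with at most $N$ calls, and suppose that either*

*(a) it is an oracle learner or a span learner, and $N\le cn^2$; or*

*(b) it is a span learner with memory at most $cn^2$, and $N\le cn^3/\log(2T)$.*

*Then there is a fixed valid instance with $g_t\equiv0$ on which $\mathbb E\,\mathtt{Regret}(T)\ge cnT/\sqrt N$. There is also one with $f_t\equiv0$ on which $\mathbb E\,\mathtt{CCV}(T)\ge cnT/\sqrt N$.*

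*Proof Sketch.* The function $w_i$ charges at most $\gamma$ for the future displacement $F_i$, so with good probability every $h_i$ vanishes at $Z_m$. The learner never finds a direction correlated with $F_i$, and so it receives the feedback of $\bar h_i$. For a uniformly random $U$, a query outside the known span adds only a Gaussian matrix to that span. The subspace $\mathcal W$ of Lemma 1 absorbs these matrices. *(See Appendix C.)*

**Corollary 1.** *Let $n\ge n_0$, $T\le2^n$, $\beta\in(0,1/2]$ and $1\le C<cT^\beta$. Suppose an oracle or span learner guarantees expected regret at most $C\sqrt n\,T^{1-\beta}$, or guarantees this bound for expected CCV. Then*
$$N\ge\min\{(c/C)^2\,nT^{2\beta},\ cn^2\}.$$
*For the regret of deterministic span learners with memory at most $cn^2$, the term $cn^2$ and the condition $T\le2^n$ can be dropped.*

*Proof.* Let $N'=\max\{N,n\}$. Either $N'>c\min\{nT,n^2\}$, or Theorem 2 gives $N'\ge(c/C)^2nT^{2\beta}$. In both cases $N'>n$, so $N'=N$ and the bound follows. For the last claim, use Theorem 1 with $s=n$ instead. ∎

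**Remark 2 (Full information).** A deterministic learner gains nothing from seeing whole functions. Feed it the linearizations at its own actions and apply Theorem 2 to the resulting first-order learner. The linearizations form a valid affine instance with at least the same regret, or the same CCV.

## 6 A Matching Algorithm

The algorithm keeps the blocked gradient descent of Lu et al. Its infeasible projection removes the whole excess of the leading singular value, where BAGEL takes a step of fixed length. Constraints are handled by a doubling penalty, which is a discrete form of the exponential weight of Sinha and Vaze (2024).

**Algorithm 1 (Blocked gradient descent with deflation).** Set
$$m=\lfloor N/(s+1)\rfloor,\quad B=\lceil T/m\rceil,\quad\eta=\sqrt{n/m},\quad\varepsilon=\eta/\sqrt s,\quad R=4T\sqrt{n/m}.$$
Run stages $j=0,1,\dots$ until the horizon ends. Each stage starts from $Y=0$ and is divided into blocks of $B$ rounds. In each round of stage $j$:

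1. Play $Y$, and compute a subgradient of $(f_t+2^jg_t^+)/2^{j+1}$ at $Y$.
2. If the violation accumulated in this stage has reached $4R$, end the stage.
3. Otherwise, if a block has just ended, set $Y\leftarrow Y-\eta\bar G$, where $\bar G$ is the block's average subgradient. Then, while the SO rejects $Y$ and returns $A$, set $Y\leftarrow Y-(\langle A,Y\rangle-1+\varepsilon)A$.

This is both an oracle learner and a deterministic span learner with memory $2$.

**Theorem 3.** *Let $1\le s\le n$ and $4n\le N\le sT$. On every valid instance whose returned subgradients have nuclear norm at most $\sqrt s$, Algorithm 1 makes at most $N$ calls and ensures*
$$\mathtt{Regret}(T)\le16\,T\sqrt{ns/N},\qquad\mathtt{CCV}(T)\le40\,T\sqrt{ns/N}\,\log_2N.$$

*Proof Sketch.* We count calls through the total excess of the singular values over $1-\varepsilon$. A gradient step adds at most $\eta\sqrt s$ to this excess and a deflation removes at least $\varepsilon$. Hence there are at most $s$ deflations per block on average. *(See Appendix D.)*

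**Remark 3 (When separation helps).** The nuclear-norm condition holds whenever subgradients have rank at most $s$, and always for $s=n$. The regret bounds of Theorems 1 and 2 are therefore tight up to constants, and the CCV bound is tight up to $\log N$. Regret $O(\sqrt{nT})$ takes $O(s)$ singular pairs per round, which improves on a full SVD when $s\ll n$.

## 7 Conclusions

On the spectral-norm ball, BAGEL's convex tradeoff is optimal up to logarithms throughout the ranges of Theorems 1 and 2. Its geometry factor corresponds to the number of singular values that a gradient step pushes out of the ball. That factor drops to the rank of the gradients when this rank is small.

**Limitations.** Our bounds count calls, not arithmetic operations. On the known ball, they do not cover methods that get matrix products or entrywise operations for free. For randomized learners we assume first-order feedback and restrict $N$ and $T$ as in Theorem 2. We have not optimized constants, and the resulting $n_0$ is very large.

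## A Useful Lemmas

Throughout this appendix, $n\ge n_0$.

**Lemma 2.** *Let $H_1,\dots,H_m$ be independent sign matrices and $S_i=\sum_{j\le i}H_j$. For fixed $A\neq0$, $i\le m$ and $x>0$,*
$$\Pr(\langle S_i,A\rangle\ge x)\le e^{-x^2/(4m\|A\|^2)}.$$
*Moreover, $\max_{i\le m}\|S_i\|_{\rm op}\le8\sqrt{mn}$ with probability at least $1-e^{-n}$. On this event, all $Z_i$ lie in $\mathcal K$ and $\|Z_m-E\|^2\le64m\gamma^2$.*

*Proof.* The variable $\langle S_i,A\rangle$ is a weighted sum of independent signs whose squared weights total at most $2m\|A\|^2$. Hoeffding's inequality gives the first claim.

Take a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. Then $\|S_m\|_{\rm op}\le2\max_v|v^\top S_mv|$, with the maximum over the net. The first claim with $A=\pm vv^\top$ gives $\Pr(\|S_m\|_{\rm op}>8\sqrt{mn})\le2\cdot9^ne^{-4n}$. By Lévy's inequality for independent symmetrically distributed summands, taking the maximum over $i$ at most doubles this probability, and $4\cdot9^ne^{-4n}\le e^{-n}$.

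On this event, $Z_i-E$ is supported on the lower diagonal block and has spectral norm at most $8\gamma\sqrt{m/n}\le1$. The last two claims follow. ∎

**Lemma 3 (Warren, 1968, in the form of Goldberg and Jerrum, 1995).** *Any $q$ real polynomials of degree at most $d$ in $p\le q$ variables attain at most $(8edq/p)^p$ sign vectors in $\{-1,0,1\}^q$.*

**Lemma 4.** *Let $\mathcal W'$ be a fixed subspace of dimension at most $2\alpha n^2$, and let $H$ be a sign matrix. With probability at least $1-e^{-\alpha n^2}$,*
$$|\langle H,M\rangle|\le\frac n{32}\|M\|\qquad\text{for all }M\in\mathcal W'+\mathcal R_{3\alpha n}.$$

The two summands of $M$ may be large and nearly cancel, so they cannot be bounded separately.

*Proof.* Let $\mathcal M=\mathcal W'+\mathcal R_{3\alpha n}$. This set is closed under multiplication by real scalars. Let $\chi(M)$ be the matrix with entries $\operatorname{sign}(M_{ab})\mathbf 1\{|M_{ab}|>1\}$.

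Write $M\in\mathcal M$ as $W+V_1V_2^\top$, with $W\in\mathcal W'$ and $V_1,V_2\in\mathbb R^{n\times\lfloor3\alpha n\rfloor}$. Its entries are polynomials of degree at most $2$ in $p=\lceil8\alpha n^2\rceil$ variables, some possibly unused. The signs of the $2n^2$ polynomials $M_{ab}\pm1$ determine $\chi(M)$. By Lemma 3,
$$|\chi(\mathcal M)|\le(32en^2/p)^p\le(11/\alpha)^{9\alpha n^2}.$$

Put $\zeta=2^{-12}$. By Lemma 2, each fixed $\chi\in\{-1,0,1\}^{n\times n}$ has $\langle H,\chi\rangle>\zeta n^2$ with probability at most $e^{-\zeta^2n^2/4}$. Our choice of $\alpha$ satisfies $9\alpha\log(11/\alpha)+\alpha\le\zeta^2/4$. Hence, with probability at least $1-e^{-\alpha n^2}$, we have $\langle H,\chi(M)\rangle\le\zeta n^2$ for all $M\in\mathcal M$.

Assume this event. Entrywise, $M=\int_0^\infty\chi(M/x)\,dx$, and $\chi(M/x)$ has at most $\|M\|^2/x^2$ nonzero entries. Therefore
$$\langle H,M\rangle\le\int_0^\infty\min\Big\{\zeta n^2,\frac{\|M\|^2}{x^2}\Big\}dx=2\sqrt\zeta\,n\|M\|=\frac n{32}\|M\|.$$
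The same bound applies to $-M$. ∎

**Proof of Lemma 1.** Let $\pi(M)=E(M+M^\top)E/2$. This is the orthogonal projection onto the symmetric matrices supported on the upper diagonal block. Assume the event of Lemma 4 for $\mathcal W'=\mathcal W+\pi(\mathcal W)$. Write $X=W+bH+P$ with $W\in\mathcal W$ and $\operatorname{rank}P\le\alpha n$.

We first bound the gain in terms of $b$. Lemma 4 applies to $M=X-Z-bH$, and $\|H\|=n$. Hence
$$\frac1n\langle H,X-Z\rangle\le|b|n+\frac1{32}\big(\|X-Z\|+|b|n\big)\le2|b|n+\frac1{32}\|X-Z\|.\tag{5}$$

Next we use $X\in\mathcal K$ to bound $b$. The matrix $S=E-\pi(X)$ is positive semidefinite and has trace $\Delta(X)$. Split its spectral decomposition as $S=S'+S''$, where $S'$ carries the largest $\lfloor\alpha n\rfloor$ eigenvalues. Every eigenvalue of $S''$ is at most $\Delta(X)/(\alpha n)$, so
$$\|S''\|^2\le\Delta(X)^2/(\alpha n).$$
On the other hand, $S''=M'-b\,\pi(H)$, where
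$$M'=E-\pi(W)-\pi(P)-S'\in\mathcal W'+\mathcal R_{3\alpha n}.$$
Since $\pi(M')=M'$, we have $\langle\pi(H),M'\rangle=\langle H,M'\rangle$. Also $\|\pi(H)\|=k\ge n/3$. Lemma 4 now gives
$$\|S''\|^2\ge b^2k^2-2|b|\frac n{32}\|M'\|+\|M'\|^2\ge b^2\Big(k^2-\frac{n^2}{32^2}\Big)\ge\frac{b^2n^2}{16}.$$
Comparing the two bounds on $\|S''\|^2$ yields $2|b|n\le8\Delta(X)/\sqrt{\alpha n}=L\Delta(X)/\sqrt n$. Substituting into (5) completes the proof. ∎

## B Proof of Theorem 1

**The adversary.** Set $q=\lfloor n/s\rfloor$ and $m=\lceil4N/(\alpha sq)\rceil$. Since $n/2\le sq\le n\le N$,
$$m\le\frac{5N}{\alpha sq}\le\frac{10N}{\alpha n},\qquad qm\le\frac{5N}{\alpha s}\le T.$$
Let $\ell=\lfloor T/(qm)\rfloor$, so that $qm\ell\ge T/2$. Divide the first $qm\ell$ rounds into $q$ periods, each with $m$ phases of $\ell$ rounds. The remaining costs are zero.

Each period uses its own $s\times s$ diagonal block. It also uses an independent copy of the construction of Section 4, with $s$ in place of $n$ and $\gamma=\frac18\sqrt{s/m}$. Fix a period and write $\hat X$ for its block of $X$. The map $X\mapsto\hat X$ is linear and increases neither rank nor spectral norm.

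Let $\tau$ be the first $i$ with $\|Z_i\|_{\rm op}>1$, or $m+1$ if there is none. By Lemma 2, $\Pr(\tau\le m)\le e^{-s}$. In a round $t$ of a phase $i<\tau$, define
$$G_t=\nabla\bar h_i(\hat X_t),\qquad\lambda_t(Y)=\bar h_i(\hat X_t)+\langle G_t,Y-\hat X_t\rangle.$$
In phases $i\ge\tau$, set $G_t=0$ and $\lambda_t=0$. The cost is $f_t(X)=\langle G_t,\hat X\rangle/\Lambda$. Its gradient has rank at most $s$ and norm at most $1$.

The comparator $X^\star$ is block diagonal, with $Z_{\tau-1}$ in the block of each period and zeros elsewhere. It lies in $\mathcal K$, so
$$\Lambda\cdot\mathtt{Regret}(T)\ge\sum_{t\le qm\ell}\big(\lambda_t(\hat X_t)-\lambda_t(\hat X^\star)\big).\tag{6}$$

**The learner's cost.** At the start of phase $i$, let $\mathcal W=\hat{\mathcal V}+\operatorname{span}\{E,Z_{i-1}\}$. This subspace is independent of $H_i$ and has dimension at most $cs^2+2\le\alpha s^2$. By (2) and induction over the phase, $\hat{\mathcal V}$ stays inside the span of $\mathcal W$, $H_i$ and the blocks of the rank-one matrices added by calls in this phase.

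Call the phase *good* if $i<\tau$, it contains at most $\alpha s$ calls, and the event of Lemma 1 holds for $(\mathcal W,H_i)$. In a good phase, $\hat X_t\in\mathcal W+\mathbb RH_i+\mathcal R_{\alpha s}$, so $\lambda_t(\hat X_t)\ge\gamma/8$. In every other phase, $\lambda_t(\hat X_t)\ge0$. The expected number of phases that are not good is at most
$$\frac N{\alpha s}+qm\big(e^{-s}+e^{-\alpha s^2}\big)\le\frac{qm}2.$$
Hence $\mathbb E\sum_t\lambda_t(\hat X_t)\ge qm\ell\gamma/16$.

**The comparator's cost.** Let $t$ belong to phase $i$. Condition on the earlier periods and on $H_1,\dots,H_i$. This determines $\lambda_t$ and whether $i<\tau$. If $i<\tau$, optional stopping shows that $Z_{\min\{\tau,m\}}$ has conditional mean $Z_i$, and convexity gives $\lambda_t(Z_i)\le\bar h_i(Z_i)=0$. Otherwise $\lambda_t=0$. Since $\lambda_t$ is affine, $\mathbb E\,\lambda_t(Z_{\min\{\tau,m\}})\le0$.

By (3), $\|Z_{\tau-1}-Z_{\min\{\tau,m\}}\|\le\gamma\mathbf 1\{\tau\le m\}$. Therefore $\mathbb E\,\lambda_t(\hat X^\star)\le\Lambda\gamma e^{-s}\le\gamma/32$.

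**Conclusion.** Substituting both estimates into (6) gives
$$\mathbb E\,\mathtt{Regret}(T)\ge\frac{qm\ell\gamma}{32\Lambda}\ge\frac T{512\Lambda}\sqrt{\frac{\alpha ns}{10N}}.$$
Some realization of the sign matrices attains this bound. Since the learner is deterministic, that realization defines a fixed sequence of linear costs. ∎

## C Proof of Theorem 2

Set $m=\lceil2N/(\alpha n)\rceil$, so that $m\le3N/(\alpha n)\le T$. Divide the horizon into $m$ phases of at least $\lfloor T/m\rfloor$ rounds each, and let $i(t)$ be the phase of round $t$. The two instances are
$$(f_t,g_t)=(h_{i(t)}/\Lambda,\,0)\qquad\text{and}\qquad(f_t,g_t)=(0,\,h_{i(t)}/\Lambda).$$
The argument below applies to either one, for any $\gamma\le\frac18\sqrt{n/m}$.

For an oracle learner, draw $U$ independently from Haar measure and compose all functions with $U^{-1}$. In that case $X_t$ denotes the preimage under $U$ of the action played.

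The *ideal run* uses the same randomness as the real run, but gives the feedback of $\bar h_i$ in place of $h_i$. In the ideal run, actions in phase $i$ are independent of $H_{i+1},\dots,H_m$. Call round $t$ of the ideal run *exceptional* if all of the following hold:

- $X_t\in\mathcal K$;
- at most $\alpha n$ calls precede the play of $X_t$ within its phase;
- $\bar h_{i(t)}(X_t)<\gamma/8$.

**Lemma 5.** *Each round is exceptional with probability at most $e^{-\alpha n^2}$.*

*Proof.* Fix $t$ and let $i=i(t)$. Let $\rho$ be the number of calls made in phase $i$ before $X_t$ is played. By Lemma 1, it suffices to construct a random subspace $\mathcal W\ni E,Z_{i-1}$ that is independent of $H_i$, has dimension at most $\alpha n^2$, and satisfies
$$X_t\in\mathcal W+\mathbb RH_i+\mathcal R_\rho.\tag{7}$$

*Span learners.* Take $\mathcal W=\mathcal V+\operatorname{span}\{E,Z_{i-1}\}$ at the start of the phase. Then (7) follows from (2) by induction. In case (b), $\dim\mathcal W\le cn^2+2$. In case (a), the same induction over earlier phases shows that $\mathcal W$ lies in the span of the starting point, the called matrices, $Z_0,\dots,Z_{i-1}$ and $H_1,\dots,H_{i-1}$. Hence $\dim\mathcal W\le N+2m$. Both bounds are at most $\alpha n^2$.

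*Oracle learners.* By (1) and (2), the feedback in phase $j$ can be computed from the action played and from $UE$, $UZ_{j-1}$ and $UH_j$. We can therefore generate the run up to $X_t$ using only these evaluations:

- $U$ at $E$, $Z_{j-1}$ and $H_j$, at the start of each phase $j\le i$;
- $U^{-1}$ at each SO query, and $U$ at the rank-one answer if there is one;
- $U^{-1}$ at the action of round $t$.

Each evaluation point is a function of the learner's coins, the sign matrices and the earlier evaluations. At any moment, the evaluations determine $U$ on a subspace $\mathcal U$. By invariance of Haar measure, the restriction $U:\mathcal U^\perp\to(U\mathcal U)^\perp$ is conditionally a uniformly random isometry.

We may thus sample $U$ as the run proceeds. Draw independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_{N+1}$ in advance.

To evaluate $U$ at $A\notin\mathcal U$, map the normalized component of $A$ in $\mathcal U^\perp$ to a fresh uniform unit vector of $(U\mathcal U)^\perp$. This adds $A$ to $\mathcal U$.

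To evaluate $U^{-1}$ at $Y\notin U\mathcal U$, take the next unused $\Gamma_l$. Declare its normalized projection onto $\mathcal U^\perp$ to be the preimage of the normalized component of $Y$ in $(U\mathcal U)^\perp$. This has the correct conditional law and adds $\Gamma_l$ to $\mathcal U$.

Let $\mathcal W$ be spanned by all the $\Gamma_l$, by $Z_0,\dots,Z_{i-1}$ and $H_1,\dots,H_{i-1}$, and by the rank-one answers from earlier phases. It is independent of $H_i$, and its dimension is at most $2N+2m\le\alpha n^2$. After the last evaluation $X_t\in\mathcal U$. The space $\mathcal U$ lies in the span of $\mathcal W$, $H_i$ and the at most $\rho$ answers from phase $i$. This proves (7). ∎

**The good events.** Let $A$ satisfy $\|A\|\le1$ and be independent of $H_{i+1},\dots,H_m$. Lemma 2, applied to $QAQ$, gives
$$\Pr(\langle A,F_i\rangle>\gamma/16)\le e^{-n^2/(1024m)}\le\frac1{8T}.\tag{8}$$
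The last step uses $m\le3N/(\alpha n)$ and $N\le cn^3/\log(2T)$. The latter also holds in case (a), because $\log(2T)\le n$.

Define three events:

- $\mathcal E_1$: the spectral-norm event of Lemma 2 holds, and $-\frac1n\langle H_i,F_i\rangle\le\gamma/16$ for all $i$;
- $\mathcal E_2$: in the ideal run, $\langle A_{i(t)}(X_t),F_{i(t)}\rangle\le\gamma$ for all $t$;
- $\mathcal E_3$: no round is exceptional.

By Lemmas 2 and 5 and $m+T\le2T$ applications of (8), all three hold with probability at least
$$1-e^{-n}-\tfrac14-Te^{-\alpha n^2}\ge\tfrac12.$$
The event $\mathcal E_1$ depends only on the sign matrices. We can therefore fix the sign matrices and $U$ so that $\mathcal E_1$ holds and $\mathcal E_2\cap\mathcal E_3$ has probability at least $1/2$ over the learner's coins.

**The instance is valid.** By $\mathcal E_1$, $Z_m\in\mathcal K$. Write $Z_m-Z_{i-1}=(Z_i-Z_{i-1})+F_i$. Then (3) and (4) give $w_i(Z_m-Z_{i-1})\le2\gamma$, and so
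$$h_i(Z_m)\le\Big(\frac\gamma8-\frac\gamma4+\frac\gamma{16}+\frac{2\gamma}{32}\Big)^+=0.$$
Thus $Z_m$ is a common zero of all the $h_i$. In particular, $X_t\in\mathcal K$ almost surely in the real run.

**The learner's cost.** On $\mathcal E_2$, the real and ideal feedback agree at every ideal action, so the two runs coincide by induction. At most $N/(\alpha n)\le m/2$ phases contain more than $\alpha n$ calls. On $\mathcal E_2\cap\mathcal E_3$, every round of the other phases has $h_{i(t)}(X_t)\ge\gamma/8$. Since $h_i\ge0$, the real run satisfies
$$\mathbb E\sum_{t=1}^Th_{i(t)}(X_t)\ge\frac12\cdot\frac m2\Big\lfloor\frac Tm\Big\rfloor\frac\gamma8\ge\frac{T\gamma}{64}.\tag{9}$$
The regret of the first instance and the CCV of the second each equal $\sum_th_{i(t)}(X_t)/\Lambda$. Taking $\gamma=\frac18\sqrt{n/m}\ge\frac n8\sqrt{\alpha/(3N)}$ proves the theorem. ∎

## D Proof of Theorem 3

The hypotheses give $n/s\le N/(4s)\le m\le T$. Hence $\varepsilon\le1$, $B\le2T/m$ and $R\le8T\sqrt{ns/N}$. As the subgradient of $g_t^+$ we use that of $g_t$ when $g_t(Y)>0$, and zero otherwise. The surrogate subgradients and their block averages then have Frobenius norm at most $1$ and nuclear norm at most $\sqrt s$.

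**Calls.** Let $\sigma_l(Y)$ denote the singular values of $Y$, and define
$$\phi(Y)=\sum_l(\sigma_l(Y)-1+\varepsilon)^+=\max_{\|P\|_{\rm op}\le1}\big\{\langle P,Y\rangle-(1-\varepsilon)\|P\|_*\big\}.$$
The equality follows from von Neumann's trace inequality. It shows that $\phi$ is $1$-Lipschitz in nuclear norm, so a gradient step raises $\phi$ by at most $\eta\sqrt s=s\varepsilon$.

A deflation replaces one singular value above $1$ by $1-\varepsilon$, so it lowers $\phi$ by more than $\varepsilon$. We have $\phi\ge0$, and each stage starts at $\phi=0$. The number of deflations is therefore at most $s$ times the number of gradient steps. There are at most $T/B\le m$ steps in total, each followed by one accepting call. The algorithm thus makes at most $m(s+1)\le N$ calls, and all its actions lie in $\mathcal K$.

**One stage.** Fix $X^\star\in\mathcal K^\star$ and let $X'=(1-\varepsilon)X^\star$. A deflation projects onto the halfspace $\{Y:\langle A,Y\rangle\le1-\varepsilon\}$, which contains $X'$. It therefore does not increase the distance to $X'$.

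A stage has at most $m$ blocks. Let $Y_b$ be the action in block $b$, and let $\bar G_b$ be the block's subgradient sum divided by $B$, also for an incomplete last block. Telescoping $\|Y_b-X'\|^2$ and using $\|X'\|^2\le n$ gives
$$\sum_b\langle\bar G_b,Y_b-X^\star\rangle\le\frac n{2\eta}+\frac{\eta m}2+m\varepsilon\sqrt s=2\sqrt{nm}.$$
The surrogate regret of the stage is thus at most $2B\sqrt{nm}\le R$. Let $\mathrm{Reg}_j$ be the cost regret against $X^\star$ in stage $j$, and let $V_j$ be the violation in that stage. Since $g_t^+(X^\star)=0$,
$$\mathrm{Reg}_j+2^jV_j\le2^{j+1}R.$$

**All stages.** Let $J$ be the last stage. For $j<J$ we have $V_j\ge4R$, and hence $\mathrm{Reg}_j\le-2^{j+1}R$. Therefore
$$\sum_{j\le J}\mathrm{Reg}_j\le2^{J+1}R-\sum_{j<J}2^{j+1}R=2R.$$
If $J\ge1$, the Lipschitz bound $\mathrm{Reg}_{J-1}\ge-2\sqrt n\,T$ gives $2^J\le\sqrt m/2$. In all cases $J+1\le\log_2N$. One round adds at most $2\sqrt n\le R$ to the violation, so $V_j\le5R$ for every $j$. Hence $\mathtt{CCV}(T)\le5R\log_2N$. ∎

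## E Analysis for Strongly Convex Costs

In terms of the budget, the strongly convex regret bounds of Lu et al. decay as $\widetilde O(T/\sqrt N)$, with or without constraints. For OCO on $\mathcal K$, the correct decay is $1/N$.

**Theorem 4.** *Let $0<\theta\le1/(4\sqrt n)$. Under the hypotheses of Theorem 2, there is a fixed valid OCO instance with $\theta$-strongly convex costs on which*
$$\mathbb E\,\mathtt{Regret}(T)\ge cnT\min\Big\{\frac1{\sqrt N},\frac1{\theta N}\Big\}.$$
*Conversely, for $4n\le N\le nT$, regret $O(nT\min\{N^{-1/2},(\theta N)^{-1}\log N\})$ is attainable with $N$ SO calls on all such instances.*

*Proof.* For the lower bound, use Appendix C with
$$f_t(X)=\frac{h_{i(t)}(X)}{2\Lambda}+\frac\theta2\|X-E\|^2.$$
This cost is $1$-Lipschitz on $\mathcal K$. The extra gradient lies in $\operatorname{span}\{X,E\}$, and in the oracle model the extra feedback can be computed from the action and $UE$. Hence Lemma 5 and (9) still hold.

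On $\mathcal E_1$, Lemma 2 gives $f_t(Z_m)\le32\theta m\gamma^2$. Choose $\gamma=\min\{\frac18\sqrt{n/m},\,2^{-13}/(\Lambda\theta m)\}$. Then
$$\mathbb E\,\mathtt{Regret}(T)\ge\frac{T\gamma}{128\Lambda}-32\theta Tm\gamma^2\ge\frac{T\gamma}{256\Lambda}.$$
The claim follows from $m\le3N/(\alpha n)$.

The first upper bound is Theorem 3 with $s=n$. For the second, deflation with $\varepsilon=0$ computes the exact projection onto $\mathcal K$ in at most $n+1$ calls. Divide the horizon into $m=\lfloor N/(n+1)\rfloor$ blocks whose lengths $b_j$ differ by at most one. Run projected gradient descent on the block sums, with step sizes $1/(\theta\sum_{l\le j}b_l)$.

For losses with gradient bounds $G_j$ and strong-convexity parameters $\theta_j$, this method has regret at most $\frac12\sum_jG_j^2/\sum_{l\le j}\theta_l$ (Hazan et al., 2007). Here $G_j=b_j$ and $\theta_j=\theta b_j$, so the regret is $O(T\log(2m)/(\theta m))=O(nT\log N/(\theta N))$. ∎
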